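# Sharp smoothness conditions for white noise equivalence in diagonalizable parabolic SPDEs with a time-dependent coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first $N$ spatial Fourier coefficients of the solution of a diagonalizable stochastic parabolic equation are observed on a fixed time interval. The unknown is a function of time $\theta$ that multiplies one of the operators and ranges over a Hölder ball of order $\beta\ge0$. We find the necessary and sufficient condition on $\beta$ for this experiment to be asymptotically equivalent, in Le Cam's sense, to some white noise model with drift $H_N(\theta(t))$. We do the same for drifts $H_N(t,\theta(t))$, and give an equivalent model explicitly whenever one exists. We assume power growth of the eigenvalues, an eventually constant sign for those of the operator multiplied by $\theta$, a sufficiently regular deterministic initial condition, and the usual order condition for consistency. For the diffusivity of the heat equation in dimension $d$, the first condition is $\beta>\max(d,2)/4$. The second is $\beta>1/2$ for $d\le2$, $\beta>(\sqrt{2d+5}-1)/4$ for $2\le d\le10$, and $\beta>(d-2)/8$ for $d\ge10$.

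**Key Words:** Asymptotic equivalence, Le Cam distance, nonparametric estimation, stochastic partial differential equations.

**Running headline:** White noise equivalence for SPDEs

**AMS subject classification:** 62B15, 60H15, 62G20

## 1 Introduction

Estimation of a signal in Gaussian white noise is the best understood problem of nonparametric statistics. If another experiment is asymptotically equivalent to it in the sense of Le Cam (1986), then all results on risks with bounded loss carry over. Brown and Low (1996) and Nussbaum (1996) proved such an equivalence for regression and for density estimation when the Hölder smoothness exceeds $1/2$. Brown and Zhang (1998) showed that this bound is sharp, and Ray and Schmidt-Hieber (2018) found the order of the distance for densities. Results for dependent data include ergodic diffusions (Dalalyan and Reiß, 2006), autoregression (Grama and Neumann, 2006), and locally stationary time series (Butucea, Meister and Rohde, 2024).

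For coefficients of stochastic partial differential equations (SPDEs), most work concerns particular estimates and rates of convergence; see Cialenco (2018), Altmeyer and Reiß (2021), and Pasemann and Reiß (2025). Consider the equation

$$du=(A_0+\theta(t)A_1)u\,dt+dW$$

and suppose that $N$ Fourier coefficients of $u$ are observed. Huebner and Rozovskii (1995) treated constant $\theta$. Huebner and Lototsky (2000a), following Nguyen and Pham (1982), estimated a function $\theta$ by the method of sieves and gave sufficient conditions for consistency and asymptotic normality. Huebner and Lototsky (2000b) obtained a rate of convergence for a kernel estimate. The limiting covariance of the sieve estimate is that of a weighted white noise. This raises the question of whether the whole experiment is asymptotically a white noise model. To our knowledge, neither sufficient nor necessary conditions have been given.

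The objective of this paper is to answer the question, under assumptions (H1)–(H3) below, for every dimension and every Hölder exponent, including the critical ones. The negative results cover every white noise model whose drift at time $t$ is a function of $t$ and $\theta(t)$. The answer is generally not $1/2$. For the reaction coefficient of the heat equation in dimensions two and three, no smoothness is needed. For the diffusivity in dimension three, an equivalent model exists exactly when $\beta>(\sqrt{11}-1)/4$, and a time-homogeneous one exactly when $\beta>3/4$.

Several tools come from earlier work. Coupling of likelihoods and localization by sample splitting are used as in Nussbaum (1996), and the comparison of random with deterministic information is in the spirit of Dalalyan and Reiß (2006). The dyadic change of design in Lemma 5.5 is related to Brown et al. (2002) and Reiß (2008). Lower bounds through Bayes problems on a hypercube go back to Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

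The new difficulty is that the observed information, which plays the role of a design, is generated by the observation noise itself. A dyadic change of design therefore cannot be applied to the data. We convert the Fourier coefficients into white noise block by block, and let the independent white noise already obtained absorb the fluctuations of the next block.

The paper is organized as follows. Section 2 describes the model, Section 3 states the results, and Section 4 contains examples. The proofs are in Section 5, except for two lemmas proved in the Appendix.

## 2 The Model

Let $G$ be a smooth bounded domain in $\mathbb R^d$ or a compact $d$-dimensional manifold. Let $A_0,A_1$ be operators on $G$ of orders $m_0,m_1\ge0$, with $2m=\max(m_0,m_1)>0$, and let $W$ be a cylindrical Brownian motion. The equation is

$$du(t)=(A_0+\theta(t)A_1)u(t)\,dt+dW(t),\quad 0<t\le1,\qquad u(0)=u_0 .$$

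Other time intervals reduce to this one by scaling. The function $\theta$ takes values in a compact interval $\Lambda$ of positive length with midpoint $x_0$. We write $x\asymp y$ if $x/y$ stays between two positive constants. The following assumptions hold throughout.

**(H1)** There is an orthonormal basis $\{\varphi_k\}$ of $L_2(G)$ with $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$, where $\kappa_k,\nu_k$ are real.

**(H2)** Put $\mu_k(x)=-(\kappa_k+x\nu_k)$. For some $k_0$, uniformly in $k\ge k_0$ and $x\in\Lambda$, we have $\mu_k(x)\asymp k^{2m/d}$ and $|\nu_k|\asymp k^{m_1/d}$. The numbers $\nu_k$, $k\ge k_0$, have the same sign.

**(H3)** The initial condition is deterministic, its Fourier coefficients satisfy $\sum_kk^{2m/d-1}u_{0k}^2<\infty$, and $m_1\ge m-d/2$.

Apart from the sign condition, which is used only for the negative results, this is the setting of Huebner and Lototsky (2000a). Without the last inequality even a constant $\theta$ cannot be estimated consistently (Huebner and Rozovskii, 1995).

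The Fourier coefficients, or modes, of $u$ satisfy

$$du_k(t)=-\mu_k(\theta(t))u_k(t)\,dt+dw_k(t),\qquad u_k(0)=u_{0k},$$

with independent Brownian motions $w_k$. Let $\mathcal E_N$ be the experiment of observing $u_1,\dots,u_N$ on $[0,1]$.

The parameter set is $\Theta=\Theta(\beta,L)$, where $\beta\ge0$ and $L>0$. For $\beta=0$ it consists of all Borel functions $\theta:[0,1]\to\Lambda$. For $\beta=l+\beta'$, with an integer $l\ge0$ and $0<\beta'\le1$, we also require

$$|\theta^{(j)}|\le L\quad(1\le j\le l),\qquad|\theta^{(l)}(t)-\theta^{(l)}(s)|\le L|t-s|^{\beta'}.$$

These sets decrease as $\beta$ increases.

The deficiency of an experiment $(P_\theta)$ with respect to $(P'_\theta)$ is $\inf_M\sup_\theta\|MP_\theta-P'_\theta\|_{TV}$, where $M$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent, written $\approx$, if $\Delta\to0$. We write $\equiv$ if $\Delta=0$.

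## 3 Main Result

We use the following notations.

**(N1)** Define

$$a=\frac{2m}d,\quad q=\frac{2(m_1-m)}d,\quad\eta=\frac{a-q}2,\quad b=\min(\beta,1),\quad z=\frac{q+1}{2\beta+1},\quad F=\sum_{k=1}^Nk^q .$$

Thus $-1\le q\le a$ and $|\nu_k|\asymp k^{a-\eta}$ for $k\ge k_0$.

**(N2)** For a constant coefficient $x\in\Lambda$, the information per unit time at time $t$, and its equilibrium version, are

$$J_N(t,x)=\sum_{k=1}^N\nu_k^2\Big(u_{0k}^2\exp(-2\mu_k(x)t)+\int_0^t\exp(-2\mu_k(x)s)\,ds\Big),\qquad I_N(x)=\sum_{k=k_0}^N\frac{\nu_k^2}{2\mu_k(x)}.$$

**(N3)** Let $H(t,x)$ be a Borel function such that $H(\cdot,\theta(\cdot))\in L_2(0,1)$ for all $\theta\in\Theta$. Then $\mathcal W[H]$ is the experiment

$$dY(t)=H(t,\theta(t))\,dt+dB(t),\qquad0\le t\le1,$$

where $B$ is a Brownian motion. Any known noise level can be absorbed in $H$. For a function $K(t,x)\ge0$, we denote by $\mathcal G[K]$ the experiment $\mathcal W[H]$ with $H(t,x)=\int_{x_0}^x\sqrt{K(t,y)}\,dy$.

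**Theorem 3.1 (Time-homogeneous white noise).** *Assume (H1)–(H3), and let $\beta\ge0$, $L>0$. If*

$$\beta>\frac{2m_1-4m+\max(d,2m)}{4m},\tag{3.1}$$

*then $\Delta(\mathcal E_N,\mathcal G[I_N])\to0$. If (3.1) fails, then*

$$\liminf_{N\to\infty}\ \inf_{H=H(x)}\Delta(\mathcal E_N,\mathcal W[H])>0 .$$

**Theorem 3.2 (Time-dependent white noise).** *Assume (H1)–(H3), and let $\beta\ge0$, $L>0$. If $d>2m$ and*

$$(2\beta+1)\big(4m-2m_1+4m\min(\beta,1)\big)>d+2m_1-2m,\tag{3.2}$$

*then $\Delta(\mathcal E_N,\mathcal G[J_N])\to0$. If $d>2m$ and (3.2) fails, or if $d\le2m$ and (3.1) fails, then*

$$\liminf_{N\to\infty}\ \inf_{H=H(t,x)}\Delta(\mathcal E_N,\mathcal W[H])>0 .$$

The theorems make no assertion about Gaussian models whose drift at time $t$ depends on values of $\theta$ at other times.

Three conditions lie behind these statements:

$$\textbf{(A1)}\ \ 2a\beta>q,\qquad\textbf{(A2)}\ \ z<2\eta+2ab,\qquad\textbf{(A3)}\ \ z<a .$$

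Inequality (3.1) means that (A1) and (A3) both hold, and (3.2) is (A2). Since $q\le a$, condition (A1) is equivalent to $2ab>q$, and hence to $2\eta+2ab>a$. It is also equivalent to $(2\beta+1)a>q+a$. Therefore:

- (A1) and (A3) together imply (A2);
- if $a\ge1$, then (A1) implies (A3);
- if $a<1$ and (A1) fails, then $z>a\ge2\eta+2ab$, so (A2) and (A3) both fail.

Informally, $N^z$ is the sieve dimension that balances bias and variance, and $N^{-a}$ is the relaxation time of the last observed mode. Condition (A3) says that the initial transient is shorter than the resolution $N^{-z}$. The information at time $t$ depends on the recent past of $\theta$, with a relative effect $N^{-\eta-ab}$, and (A2) says that $N^z$ coordinates are too few to reveal this. Condition (A1) makes the skewness of the scores on the time scale $N^{-a}$ negligible.

## 4 Examples

**Example 1.** Consider $du=\theta(t)\nabla^2u\,dt+dW$ in a smooth bounded domain, with zero initial and boundary conditions and $\Lambda\subset(0,\infty)$. Let $\lambda_k$ be the eigenvalues of $-\nabla^2$ and put $n_N=\frac12\sum_{k\le N}\lambda_k$. Then $m=1$, $m_1=2$ and $I_N(x)=n_N/x$, so $\mathcal G[I_N]$ is equivalent to

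$$dY(t)=\sqrt{\theta(t)}\,dt+\frac1{2\sqrt{n_N}}\,dB(t).\tag{4.1}$$

Table 1 lists the conditions of the two theorems.

Table 1: Necessary and sufficient conditions for the diffusivity

| Dimension | Some $H_N(x)$, namely (4.1) | Some $H_N(t,x)$ |
|---|---|---|
| $d=1,2$ | $\beta>1/2$ | $\beta>1/2$ |
| $3\le d\le10$ | $\beta>d/4$ | $\beta>(\sqrt{2d+5}-1)/4$ |
| $d\ge10$ | $\beta>d/4$ | $\beta>(d-2)/8$ |

Nussbaum (1996) proved that an independent sample of size $n$ is asymptotically equivalent to (4.1) with $n$ in place of $n_N$, over densities bounded away from zero in a Hölder ball of order greater than $1/2$. Hence, if $\beta>\max(d,2)/4$ and we restrict $\Theta$ by $\int_0^1\theta\,dt=1$, the $N$ modes are asymptotically equivalent to $\lfloor n_N\rfloor$ independent observations with density $\theta$. For $G=(0,1)$ this is about $\pi^2N^3/6$ observations.

**Example 2.** Consider $du=(\nabla^2u+\theta(t)u)\,dt+dW$ on a torus of dimension $d\ge2$, with $u_0=0$. Here $m=1$ and $m_1=0$, and (3.1) reads $\beta>(d-4)/4$. For $d=2,3$ the equivalence holds over all Borel functions with values in $\Lambda$. Step 1 of Section 5.1 shows that the model can then be taken linear:

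$$dY=\theta(t)\,dt+I_N(x_0)^{-1/2}dB .$$

With a time-dependent $H$, equivalence over all Borel functions with values in $\Lambda$ holds if and only if $d\le5$.

## 5 Proof of Theorems 3.1 and 3.2

We need a few more notations.

**(N4)** For $S\subset\{1,\dots,N\}$, let $\mathcal E_S$ be the experiment of observing $u_k$, $k\in S$. Let $I_S,J_S$ be the sums in (N2) restricted to $S$. Put

$$X_S=\sum_{k\in S}\nu_k^2u_k^2,\qquad\bar X_S^\theta=E_\theta X_S,\qquad\omega_k=k^q+\nu_k^2u_{0k}^2,\qquad Q_S(r)=\sum_{k\in S}\omega_kk^{-r}.$$

The subscript is omitted if $S=\{1,\dots,N\}$.

**(N5)** The letters $C,c$ denote positive constants that do not depend on $N$, $S$, $t$, or the elements of $\Theta$ involved. Inequalities are asserted for large $N$. The norm of $L_2(0,1)$ is $\|\cdot\|$.

By (H3), $\nu_k^2u_{0k}^2$ is at most $k^{q+1}$ times a summable sequence. Hence, for fixed $r$,

$$Q_S(r)\le C\sum_{k\le N}k^{q-r}\le C(N^{q+1-r}+\log N).\tag{5.1}$$

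**Lemma 5.1** *Let $\theta,\vartheta\in\Theta$ and $x,y\in\Lambda$.*

*(a) We have $\nu_k^2\operatorname{var}u_k(t)\ge ck^q\min(1,k^at)$ for $k\ge k_0$. For all $k$, $\bar X_{\{k\}}^\theta(t)\le C\omega_k$, and $\bar X_{\{k\}}^\theta(t)\le Ck^q$ if $t\ge1/2$.*

*(b) We have $\operatorname{var}X_S(t)\le C\sum_{k\in S}k^q\bar X^\theta_{\{k\}}(t)$ and $|\operatorname{cov}(X_S(t),X_S(s))|\le C\sum_{k\in S}k^q\omega_k\exp(-ck^a|t-s|)$.*

*(c) We have $|\bar X_S^\theta-\bar X_S^\vartheta|\le C\|\theta-\vartheta\|_\infty Q_S(\eta)$. For $K=I$ and for $K=J$,*
$$\big(\sqrt{K_S(t,x)}-\sqrt{K_S(t,y)}\big)^2\le C|x-y|^2Q_S(2\eta).$$

*(d) We have $\big(\sqrt{\bar X_S^\theta(t)}-\sqrt{J_S(t,\theta(t))}\big)^2\le CQ_S(2\eta+2ab)$.*

*(e) We have $|J_S(t,x)-I_S(x)|\le C\sum_{k\in S}\omega_k\exp(-ck^at)$.*

The proof is in the Appendix. By (b),

$$E_\theta\Big(\sqrt{X_S}-\sqrt{\bar X_S^\theta}\Big)^2\le\frac{\operatorname{var}X_S}{\bar X_S^\theta}\le C\max_{k\in S}k^q.\tag{5.2}$$

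Fix a known function $\vartheta\in\Theta$ and write $e=\theta-\vartheta$. For a bounded deterministic function $p\ge0$, let $\mathcal L[p]$ be the linear experiment $dY=e\sqrt p\,dt+dB$. By sufficiency, $\mathcal L[p]\otimes\mathcal L[p']\equiv\mathcal L[p+p']$, where $\otimes$ denotes independent observation.

**Lemma 5.2** *Suppose that an experiment $\mathcal A$ has the likelihood ratio*

$$\frac{dP_\theta}{dP_\vartheta}=\exp\Big(\int_0^1e\sqrt V\,dB^\vartheta-\frac12\int_0^1e^2V\,dt\Big),\tag{5.3}$$

*where $V\ge0$ is predictable, $B^\vartheta$ is a Brownian motion under $P_\vartheta$, and neither depends on $\theta$. Then, on every subset $\Theta'\subset\Theta$,*

$$\Delta(\mathcal A,\mathcal L[p])^2\le\sup_{\theta\in\Theta'}E_\theta\int_0^1e^2(\sqrt V-\sqrt p)^2dt .$$

**Proof.** Define $P'_\theta$ by (5.3) with $p$ in place of $V$. The process $B^\vartheta$ is sufficient for $(P'_\theta)$, so this experiment is equivalent to $\mathcal L[p]$. Under $P_\theta$, the process $B^\vartheta-\int e\sqrt V\,dt$ is a Brownian motion. Hence the Kullback–Leibler divergence of $P_\theta$ from $P'_\theta$ is $\frac12E_\theta\int e^2(\sqrt V-\sqrt p)^2dt$. Apply Pinsker's inequality. □

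If $S$ contains some $k\ge k_0$, the theorems of Girsanov and Lévy show that $\mathcal E_S$ satisfies (5.3) with

$$V=X_S,\qquad dB^\vartheta=X_S^{-1/2}\sum_{k\in S}\nu_ku_k\big(du_k+\mu_k(\vartheta)u_k\,dt\big).$$

### 5.1 Sufficiency

We treat two cases together. Either $K=I$ and (A1), (A3) hold, or $K=J$, $a<1$, and (A2) holds. In both cases (A1) and (A2) hold. Write $K_S^\vartheta(t)=K_S(t,\vartheta(t))$. Subtracting the known drift that corresponds to $\vartheta$ gives

$$\Delta(\mathcal G[K_S],\mathcal L[K_S^\vartheta])^2\le\sup_\theta\int_0^1e^2\sup_x\Big(\sqrt{K_S(t,x)}-\sqrt{K_S^\vartheta(t)}\Big)^2dt,\tag{5.4}$$

where $x$ lies between $\vartheta(t)$ and $\theta(t)$. The same holds for $K_S/2$.

**1. The case $\beta=0$.**

Here $q<0$ and $2\eta>q+1$, and also $a>q+1$ if $K=I$. Take $\vartheta=x_0$. By Lemma 5.2, (5.2) and (5.4), both $\mathcal E_N$ and $\mathcal G[K]$ are asymptotically equivalent to $\mathcal L[K^\vartheta]$ provided that

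$$\sup_{\theta\in\Theta}\int_0^1\Big(\frac{\operatorname{var}X}{\bar X^\theta}+\sup_{x\in\Lambda}\big(\sqrt{\bar X^\theta}-\sqrt{K(t,x)}\big)^2\Big)dt\to0.\tag{5.5}$$

Fix $M\ge k_0$ and let $S=\{M+1,\dots,N\}$. The first $M$ modes contribute bounded amounts to $\bar X^\theta$ and $K$. On the other hand, $\bar X^\theta_S$ and $K_S$ are at least $ct\sum_{k\in S}k^q$, which tends to infinity for $t>0$. Removing the first $M$ modes thus changes $\sqrt{\bar X^\theta}$ and $\sqrt K$ by bounded quantities that tend to zero for every $t>0$, uniformly in $\theta$ and $x$. Similarly, by Lemma 5.1(b), $\operatorname{var}X/\bar X^\theta$ is bounded and is at most $CM^q+o(1)$ for $t>0$.

By Lemma 5.1(c)–(e), the upper limit in (5.5) is therefore at most

$$CM^q+C\sum_{k>M}\omega_k\big(k^{-2\eta}+1_{\{K=I\}}k^{-a}\big).$$

The series converges by the first inequality in (5.1). Letting $M\to\infty$ proves (5.5).

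If $q=-1$, then (A1)–(A3) hold with $\beta=0$, and the result for $\beta>0$ follows by restriction. For the rest of Section 5.1, let $\beta>0$ and $q>-1$.

**2. A preliminary estimate.**

Put $\rho=(\log^2N/F)^{\beta/(2\beta+1)}$. For a large constant $C_1$, let $\Theta(\vartheta)$ be the set of $\theta\in\Theta$ such that

$$|e(t)|^{2+1/\beta}\min\big\{1,N^a(t+|e(t)|^{1/\beta})\big\}\le C_1\rho^{2+1/\beta},\qquad0\le t\le1.\tag{5.6}$$

**Lemma 5.3** *Let $S$ consist of the odd indices, the even indices, or all indices up to $N$. Each of $\mathcal E_S$, $\mathcal G[K_S]$, $\mathcal G[K_S/2]$ admits an estimate $\hat\theta$, with countably many values in $\Theta$, such that $\inf_\theta P_\theta(\theta\in\Theta(\hat\theta))\to1$.*

The proof is in the Appendix. Let $\theta\in\Theta(\vartheta)$. Then (5.6) gives $\|e\|_\infty\le N^{-c}$ and $|e(t)|\le C\rho\,t^{-\beta/(2\beta+1)}$. Consequently

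$$\int_0^1|e|^rdt\le C_r\rho^r\qquad\text{for }0<r<2+1/\beta.\tag{5.7}$$

Under (A3) we have $N^a\rho^{1/\beta}\ge1$, and so $\|e\|_\infty\le C\rho$.

We claim that

$$Q(2\eta)\Big(\rho^4+\int_0^1e^4dt\Big)+\rho^2Q(2\eta+2ab)+1_{\{K=I\}}\rho^2Q(a)\le N^{-c}.\tag{5.8}$$

The logarithmic term in (5.1) is harmless here. Up to logarithms, $\rho^2$ is $N^{-2\beta z}$ and $F\rho^2$ is $N^z$. The last two terms are thus controlled by (A2) and (A3).

Consider the first term. If $\beta>1/2$, use $\int e^4\le\|e\|_\infty^{4-r}\int|e|^r$ with $r$ close to $2+1/\beta<4$. This gives $\rho^4+\int e^4\le F^{-1}N^{-c}$. If $\beta\le1/2$, take $r$ close to $4$. It then suffices that $(1-2\beta)z<2\eta$. For $z\le a$ this follows from (A1), since $(1-2\beta)z\le a-2a\beta$. For $z>a$ it follows from (A2), since $(1-2\beta)z<z-2a\beta$. This proves (5.8).

By Lemma 5.1(c)–(e) and (5.8), for every set $R$ of indices,

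$$\big\|e\big(\sqrt{\bar X_R^\theta}-\sqrt{K_R^\vartheta}\big)\big\|\le N^{-c},\qquad\text{and}\qquad\rho\,\big\|\sqrt{\bar X_R^\theta}-\sqrt{K_R^\vartheta}\big\|\le N^{-c}\ \text{ if }K=I.\tag{5.9}$$

**3. Local equivalence.**

**Proposition 5.4** *Let $S$ be as in Lemma 5.3. On $\Theta(\vartheta)$, uniformly in $\vartheta\in\Theta$,*

$$\mathcal E_S\approx\mathcal L[K_S^\vartheta]\approx\mathcal G[K_S],\qquad\mathcal L[K_S^\vartheta/2]\approx\mathcal G[K_S/2].$$

The proof uses a deterministic lemma. Fix an integer $M\ge0$. For $0\le j\le M$, let $\Pi_j$ be the operator of averaging over the dyadic intervals of length $2^{-j}$, and let $o_j(e)$ be the largest oscillation of $e$ on such an interval. Put $\Pi_{-1}=0$, $\Pi_{M+1}=\mathrm{Id}$, and $o_{-1}(e)=\|e\|_\infty$.

**Lemma 5.5** *Let $p,D$ be bounded functions with $p\ge p_*$ and $D\ge-p_*/2$ for a number $p_*>0$. There is an orthogonal operator $U$ on $L_2(0,1)$, depending measurably on $D$, such that $U-\mathrm{Id}$ has finite rank and, for all bounded $e$,*

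$$\big\|U(e\sqrt p)-e\sqrt{p+D}\big\|\le\frac2{\sqrt{p_*}}\sum_{j=-1}^Mo_j(e)\,\|(\Pi_{j+1}-\Pi_j)D\|.$$

**Proof.** Put $f_j=\sqrt{p+\Pi_jD}$. Since $f_j^2\ge p_*/2$, we have $\|f_{j+1}-f_j\|\le p_*^{-1/2}\|(\Pi_{j+1}-\Pi_j)D\|$.

Let $j\ge0$ and work in $L_2$ of one dyadic interval of length $2^{-j}$. There $f_j$ and $f_{j+1}$ have equal norms. Let $U_j$ be the rotation in their span that takes $f_j$ to $f_{j+1}$, extended by the identity. The operator norm of $U_j-\mathrm{Id}$ is $\|f_{j+1}-f_j\|/\|f_j\|$. If $\tilde e$ is $e$ minus its mean on the interval, then

$$U_j(ef_j)-ef_{j+1}=(U_j-\mathrm{Id})(\tilde ef_j)+\tilde e(f_j-f_{j+1}).$$

The norm of the right side is at most $2o_j(e)\|f_{j+1}-f_j\|$. Summing squares over the intervals gives the same bound on $[0,1]$. It also holds for $j=-1$ with $U_{-1}=\mathrm{Id}$. Take $U=U_M\cdots U_0$. The errors add because every factor is an isometry. □

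**Proof of Proposition 5.4.** The statements about $\mathcal G$ follow from (5.4), Lemma 5.1(c) and (5.8).

Let $S_n=S\cap[1,n]$. Lemma 5.2, (5.2), (5.7) and (5.9) give

$$\Delta(\mathcal E_{S_n},\mathcal L[K_{S_n}^\vartheta])^2\le C\rho^2\max(1,n^q)+CN^{-c}.\tag{5.10}$$

Up to logarithms, $\rho^2N^q$ is $N^{z-1}$. If $q<2\beta$, then $z<1$, and taking $n=N$ finishes the proof.

Suppose that $q\ge2\beta$. Then (A1) forces $a>1$, so $K=I$ and $\|e\|_\infty\le C\rho$. The right side of (5.10) still tends to zero for $n=n_0=\lceil N^{c_0}\rceil$ with a small $c_0>0$. We pass from $n_0$ to $N$ in $O(\log N)$ steps $n\to n'\le(1+\delta)n$, where $\delta>0$ is a small constant. Put

$$R=S_{n'}\setminus S_n,\qquad p=I_{S_n}^\vartheta,\qquad p'=I_R^\vartheta .$$

By the triangle inequality, it suffices to prove that at every step

$$\Delta(\mathcal E_R\otimes\mathcal L[p],\mathcal L[p+p'])\le N^{-c}.\tag{5.11}$$

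We have $p\ge p_*:=c_1n^{q+1}$ and $p'\le Cp_*$. For small $\delta$,

$$\bar X_R^\theta\le CQ_R(0)\le Cn^{q+1}\Big(\delta+\sum_{k>n}k^{a-1}u_{0k}^2\Big)\le p_*/8 .$$

The variable $\sqrt{X_R(t)}$ is the norm of a Gaussian vector with covariance at most $Cn^q\,\mathrm{Id}$. Gaussian concentration gives $P_\theta(X_R(t)>p_*/2)\le\exp(-cn)$. Since $E_\theta X_R^4\le Cp_*^4$, it follows that

$$E_\theta(X_R(t)-p_*/2)_+^2\le Cp_*^2\exp(-cn).\tag{5.12}$$

Set $D=p'-\min(X_R,p_*/2)$. Let $\mathcal A$ be the experiment of observing $u_k$, $k\in R$, together with

$$dY=e\sqrt{p+D}\,dt+dB,$$

where $B$ is independent of these modes. It satisfies (5.3) with

$$V=X_R+p+D=p+p'+(X_R-p_*/2)_+$$

and with the Brownian motion $\int V^{-1/2}(\sqrt{X_R}\,dB^\vartheta+\sqrt{p+D}\,dY)$. By Lemma 5.2 and (5.12), $\Delta(\mathcal A,\mathcal L[p+p'])\le N^{-c}$.

It remains to compare $\mathcal A$ with $\mathcal E_R\otimes\mathcal L[p]$. In the latter experiment $D$ is observed and is independent of the white noise. Apply to the white noise observation the operator $U$ of Lemma 5.5, with $M=\lceil a\log_2n\rceil$. This transformation of the data is invertible and does not depend on $\theta$. Given the modes, it produces white noise with drift $U(e\sqrt p)$. Since $o_j(e)\le C\min(\rho,2^{-jb})$, we obtain

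$$\Delta(\mathcal E_R\otimes\mathcal L[p],\mathcal A)\le\frac C{\sqrt{p_*}}\sup_\theta\sum_{j=-1}^M\min(\rho,2^{-jb})\,E_\theta\|(\Pi_{j+1}-\Pi_j)D\|.$$

Write $D=D'+D''$, where

$$D'=\bar X_R^\theta-X_R,\qquad D''=p'-\bar X_R^\theta+(X_R-p_*/2)_+ .$$

The contribution of $D''$ is at most $C\rho\,p_*^{-1/2}\log N\,E_\theta\|D''\|$. This is at most $N^{-c}$ by (5.9) and (5.12), because $|p'-\bar X_R^\theta|\le C\sqrt{p_*}\,|\sqrt{p'}-\sqrt{\bar X_R^\theta}|$.

By Lemma 5.1(b), the covariance of $D'$ is at most $Cp_*n^q\exp(-cn^a|t-s|)$ in absolute value. As $0<q\le a$,

$$E_\theta\|(\Pi_{j+1}-\Pi_j)D'\|^2\le E_\theta\|\Pi_{j+1}D'\|^2\le Cp_*n^q\min(1,2^jn^{-a})\le Cp_*2^{jq/a}.$$

Since $q<2ab$ by (A1), the contribution of $D'$ is at most

$$C\sum_{j\ge-1}\min(\rho,2^{-jb})\,2^{jq/(2a)}\le C\rho^{1-q/(2ab)}\le N^{-c}.$$

This proves (5.11). □

**4. Global equivalence.**

Suppose that $\mathcal A$ admits an estimate as in Lemma 5.3, and that $\mathcal B\approx\mathcal C$ on $\Theta(\vartheta)$ uniformly in $\vartheta$. Then $\mathcal A\otimes\mathcal B\approx\mathcal A\otimes\mathcal C$ on $\Theta$. Indeed, one computes $\hat\theta$ from the first factor and applies the kernel for $\vartheta=\hat\theta$ to the second.

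Let the subscripts 1 and 2 refer to the odd and even indices, and put $\mathcal H=\mathcal G[K_1/2]\otimes\mathcal G[K_2/2]$. By Proposition 5.4 and the additivity of $\mathcal L$, we have $\mathcal H\approx\mathcal G[K/2]$ on $\Theta(\vartheta)$. By sufficiency, $\mathcal G[K']\equiv\mathcal G[K'/2]\otimes\mathcal G[K'/2]$ for every $K'$. Four applications of the preceding paragraph give, on $\Theta$,

$$\mathcal E_N=\mathcal E_1\otimes\mathcal E_2\approx\mathcal E_1\otimes\mathcal G[K_2]\approx\mathcal G[K_1]\otimes\mathcal G[K_2]\equiv\mathcal H\otimes\mathcal H,$$

$$\mathcal H\otimes\mathcal H\approx\mathcal H\otimes\mathcal G[K/2]\approx\mathcal G[K/2]\otimes\mathcal G[K/2]\equiv\mathcal G[K].$$

This proves the positive parts of both theorems.

### 5.2 Necessity

Let $H=H_N$ be an arbitrary sequence. We show that $\Delta(\mathcal E_N,\mathcal W[H])$ cannot tend to zero along a subsequence. Restricting the parameter set can only decrease $\Delta$. In particular, we may increase $\beta$. By the relations listed in Section 3, the three cases below cover both theorems.

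Take $g\in C_0^\infty(0,1)$ with $\|g\|=1$, and $n$ non-overlapping cells $[t_i,t_i+h]$. Put

$$g_i(t)=A\,g\Big(\frac{t-t_i}h\Big),\qquad\theta_\sigma=\vartheta+\sum_{i=1}^n\sigma_ig_i,\qquad\sigma\in\{-1,1\}^n.\tag{5.13}$$

In each case $A\le C\varepsilon h^\beta$, and $\vartheta-x_0$ has Hölder norm at most $C\varepsilon$. Thus $\theta_\sigma\in\Theta$ when the constant $\varepsilon>0$ is small.

Let $\mathcal N(\gamma)$ be the experiment of observing independent normal variables $y_i$ with means $\sigma_i\gamma_i$ and unit variances, where $\gamma_i\ge0$. On the family (5.13), sufficiency gives $\mathcal W[H]\equiv\mathcal N(\gamma)$ with

$$\gamma_i^2=\frac14\int_{t_i}^{t_i+h}\big(H(t,\vartheta+g_i)-H(t,\vartheta-g_i)\big)^2dt.\tag{5.14}$$

**Lemma 5.6** *Let $\mathcal A,\mathcal B$ be experiments indexed by $\{-1,1\}^n$. Suppose that, under the uniform prior, their posterior distributions are product measures, with means $\pi_i$ and $\pi_i'$. Let $f$ be convex on $[-1,1]$ with Lipschitz constant at most $C_0$. Suppose that $\sum f(\pi_i)$ and $\sum f(\pi_i')$ have variances at most $C_0n$, and that their expectations differ by at least $c_0\sqrt n$. Then $\Delta(\mathcal A,\mathcal B)\ge c(c_0,C_0)>0$.*

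**Proof.** By symmetry, assume that $r=E\sum f(\pi_i)-E\sum f(\pi_i')\ge c_0\sqrt n$. Let $\delta>\Delta(\mathcal A,\mathcal B)$. Draw $\sigma$ and the data of $\mathcal B$, and apply a kernel from $\mathcal B$ to $\mathcal A$ with error at most $\delta$. Let $\tilde\pi$ be the posterior mean function of $\mathcal A$ evaluated at the output. By maximal coupling, there is a vector $\pi$ on the same space such that $(\sigma,\pi)$ is distributed as in $\mathcal A$ and $P(\pi\ne\tilde\pi)\le\delta$.

With $f'$ a subgradient bounded by $C_0$, put

$$T=\sum_i\big[f(\pi_i)+f'(\pi_i)(\sigma_i-\pi_i)\big]-\sum_i\big[f(\pi_i')+f'(\tilde\pi_i)(\sigma_i-\pi_i')\big].$$

Given $\pi$, the variables $\sigma_i-\pi_i$ are independent and centered. Given $(\pi',\tilde\pi)$, so are the variables $\sigma_i-\pi_i'$. Hence $ET=r$ and $\operatorname{var}T\le Cn$. By convexity, $T\le0$ on the event $\{\pi=\tilde\pi\}$. The Cauchy–Schwarz inequality gives $r^2\le\delta(r^2+Cn)$. □

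**Corollary 5.7** *If $c\le\alpha_i\le C$ and $\Delta(\mathcal N(\alpha),\mathcal N(\gamma))\to0$, then $\max_i|\alpha_i-\gamma_i|\to0$ and $\sum_i|\alpha_i^2-\gamma_i^2|=o(\sqrt n)$.*

**Proof.** Let $\Phi$ be the standard normal distribution function. In $\mathcal N(\alpha)$, two laws that differ only in $\sigma_i$ are at total variation distance $2\Phi(\alpha_i)-1$. Corresponding distances in two experiments differ by at most $2\Delta$. This gives the first claim.

Next, $E|\pi_i|=2\Phi(\alpha_i)-1$. Apply Lemma 5.6 with $f(y)=|y|$ to the coordinates with $\alpha_i>\gamma_i$, keeping the others fixed, and then to the remaining coordinates. This gives $\sum|\Phi(\alpha_i)-\Phi(\gamma_i)|=o(\sqrt n)$, and the second claim follows. □

**1. Skewness: $a\ge1$, (A1) fails, $H=H(t,x)$.**

Here $0\le2a\beta\le q$. Divide $[1/2,1]$ into $n=\lceil N^a\rceil$ equal cells, and take $\vartheta=x_0$, $g\ge0$, $A=\varepsilon N^{-q/2}$. In this case $c,C$ do not depend on $\varepsilon$. Write $I=I_N(x_0)\asymp N^{q+1}$ and $\alpha^2=IA^2h$. Then

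$$\alpha\asymp\varepsilon N^{(1-a)/2},\qquad\alpha\le C\varepsilon,\qquad n\alpha N^{-1/2}\asymp\varepsilon\sqrt n.\tag{5.15}$$

Since $AN^{-\eta}=\varepsilon N^{-a/2}$, Lemma 5.1(b), (c), (e) and (5.1) give, for $t\ge1/2$,

$$|\bar X^{\theta_\sigma}(t)/I-1|\le C\varepsilon N^{-1/2},\qquad\operatorname{var}X(t)\le CI^2/N.\tag{5.16}$$

The quadratic term in (5.3) does not depend on $\sigma$. The posterior in $\mathcal E_N$ is therefore a product measure with means $\pi_i=\tanh\ell_i$, where $\ell_i=\int g_i\sqrt X\,dB^{x_0}$. Given $\sigma$, we can write $\ell_i/\alpha=\sum_k(\zeta_k+\zeta_k')$ with terms independent over $k$:

$$\zeta_k=\frac{\nu_k}\alpha\int g_iu_k\,dw_k,\qquad\zeta_k'=\frac{\sigma_i\nu_k^2}\alpha\int g_i^2u_k^2\,dt .$$

By Lemma 5.1(a) and the Burkholder inequality, their $L_4(P)$ norms are at most $CN^{-1/2}$ and $C\alpha/N$, respectively. Together with (5.16), this shows that $\ell_i/\alpha$ has mean $\sigma_i\alpha+O(\varepsilon N^{-1/2})$, variance $1+O(\varepsilon N^{-1/2})$, and third cumulant

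$$s_3=\sum_kE\zeta_k^3+O(1/N).$$

Let $M(t)=\int_0^tg_iu_k\,dw_k$. Itô's formula gives $EM(1)^3=3\int g_i^2E(Mu_k^2)\,dt$ and $(EMu_k^2)'=-2\mu_kEMu_k^2+2g_iEu_k^2$. Hence

$$E\zeta_k^3=\frac{6\nu_k^3}{\alpha^3}\iint_{s<t}g_i^2(t)g_i(s)\exp\Big(-2\int_s^t\mu_k(\theta_\sigma(r))\,dr\Big)Eu_k^2(s)\,ds\,dt .$$

This has the sign of $\nu_k$. For $N/2<k\le N$ the exponential is bounded below on a cell and $Eu_k^2\ge cN^{-a}$. For these $k$,

$$|E\zeta_k^3|\ge c|\nu_k|^3(Ih)^{-3/2}h^2N^{-a}\ge cN^{-3/2}.$$

Every term is $O(N^{-3/2})$. By (H2), $|s_3|\asymp N^{-1/2}$, with a sign that does not depend on $i$ or $\sigma$.

Let $Z$ be standard normal. Choose an odd $\phi\in C_0^\infty(\mathbb R)$ with $E\phi'''(Z)=E(Z^3-3Z)\phi(Z)\ne0$. Following Lindeberg's method, replace the centered summands of $\ell_i/\alpha$ one at a time by normal variables with the same variances. By Taylor's formula, one replacement changes the expectation of $\phi$ by one sixth of the third moment times $E\phi'''(T_k)$, up to $O(N^{-2})$. Here $T_k$ is the mean plus the sum of the other terms.

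Let $\tilde Z$ be normal with the mean and variance of $\ell_i/\alpha$. The same replacements applied to $\phi'''$ give $E\phi'''(T_k)=E\phi'''(\tilde Z)+O(N^{-1/2})$. Summing over $k$, we find

$$E\big(\phi(\ell_i/\alpha)\mid\sigma\big)=E\phi(\sigma_i\alpha+Z)+\frac{s_3}6E\phi'''(Z)+O(\varepsilon N^{-1/2}+N^{-1}).$$

The first term averages to zero over $\sigma$, because $\phi$ is odd. Put $f(y)=\alpha\phi(\alpha^{-1}\operatorname{artanh}y)$. For small $\varepsilon$, (5.15) yields

$$\Big|E\sum_if(\pi_i)\Big|\ge c\varepsilon\sqrt n.\tag{5.17}$$

In $\mathcal N(\gamma)$ the posterior means $\pi'_i=\tanh(\gamma_iy_i)$ are independent and symmetric. Thus $E\sum f(\pi'_i)=0$, whatever $H$ is.

At $y=\tanh(\alpha x)$ we have $f'(y)=\phi'(x)\cosh^2(\alpha x)$, so $f'$ has total variation at most $C$. Therefore $f=f_1-f_2$, where $f_1,f_2$ are convex with bounded Lipschitz constants. For one of them, the expected sums in the two experiments differ by at least half of (5.17).

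It remains to check the variances in $\mathcal E_N$. The variables $\ell_i^0=\sqrt I\int g_i\,dB^{\theta_\sigma}+\sigma_i\alpha^2$ are independent, and $E(\ell_i-\ell_i^0)^2\le C\alpha^2/N$ by (5.16). Hence

$$\operatorname{var}\sum_if_j(\pi_i)\le C(n+n^2\alpha^2/N)\le Cn,\qquad j=1,2.$$

By Lemma 5.6, $\Delta$ is bounded away from zero.

**2. Memory: $a<1$, (A2) fails, $H=H(t,x)$.**

Increase $\beta$ until $z=2\eta+2ab$. By the last relation in Section 3, (A1) then holds. Hence $z>a$. Also $2\beta>q$, so $z<1$. Put $h=N^{-z}$ and $A=\varepsilon h^\beta$, and take $g$ with $\int g=0$. Constants may now depend on the fixed $\varepsilon$.

We construct a random base function $\vartheta_\xi$, a weight $\chi(t,\xi)$, and a set $\mathcal T\subset[1/2,1]$ containing $n\asymp1/h$ cells. The weight will be bounded by 1 and 1-Lipschitz in $t$. For $t\in\mathcal T$ we will have

$$E_\xi\big(\chi(t,\xi)\mid\vartheta_\xi(t)\big)=0,\qquad\big|E_\xi\big[\chi(t,\xi)\bar X^{\vartheta_\xi}(t)\big]\big|\ge cFN^{-z/2},\tag{5.18}$$

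and the last expectation will have constant sign. Note that $FN^{-z/2}$ grows as a power of $N$, because $0<z\le q+1$.

*Construction for $\beta\le1$.* Let $\tau=N^{-a}$. Let $\psi\ge0$ be smooth, 1-periodic, zero on $[0,1/2]$, and not identically zero. Take $\xi=\pm1$ with equal probabilities, and put

$$\vartheta_\xi(t)=x_0+\xi\varepsilon\tau^\beta\psi(t/\tau),\qquad\chi=\xi .$$

Let $\mathcal T$ be the set of $t\in[1/2,1]$ for which the fractional part of $t/\tau$ is at most $1/2$. It contains enough cells because $h/\tau\to0$. On $\mathcal T$ we have $\vartheta_\xi=x_0$, which gives the first part of (5.18). Moreover,

$$E_\xi\Big[\xi\exp\Big(-2\int_s^t\mu_k(\vartheta_\xi)\,dr\Big)\Big]=\exp(-2\mu_k(x_0)(t-s))\sinh\Big(2\nu_k\varepsilon\tau^\beta\int_s^t\psi(r/\tau)\,dr\Big).$$

By formula (6.1) of the Appendix, all modes $k\ge k_0$ contribute to (5.18) with the same sign. For $N/2<k\le N$, the range $\tau\le t-s\le2\tau$ alone contributes at least $c|\nu_k|^3\tau^{\beta+2}\asymp N^{q-z/2}$ in absolute value. The modes $k<k_0$ contribute $O(1)$. This proves (5.18).

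*Construction for $\beta>1$.* Take $\xi$ uniform on $[0,2\pi]$, and put

$$\vartheta_\xi(t)=x_0+\varepsilon\sin(t+\xi),\qquad\chi=\cos(t+\xi),\qquad\mathcal T=[1/2,1].$$

The first part of (5.18) holds by symmetry. For $k\ge k_0$ write $\mu(t)=\mu_k(\vartheta_\xi(t))$. The function $y=Eu_k^2$ solves $y'=1-2\mu y$. The function $1/(2\mu)+\mu'/(4\mu^3)$ solves the same equation up to the error $(\mu'/(4\mu^3))'=O(|\nu_k|k^{-3a})$. By variation of constants, for $t\ge1/2$,

$$\bar X^{\vartheta_\xi}(t)=I_N(\vartheta_\xi(t))-\varepsilon\cos(t+\xi)\sum_{k=k_0}^N\frac{\nu_k^3}{4\mu_k(\vartheta_\xi(t))^3}+O\Big(1+\sum_{k\le N}k^{-3\eta-a}\Big).$$

The first term is orthogonal to $\chi$. The sum in the second term has constant sign and is of order $N^{1-3\eta}\asymp FN^{-z/2}$. The remainder is of smaller order. This proves (5.18).

*Reduction to normal variables.* For each $\xi$, consider the family (5.13) with $\vartheta=\vartheta_\xi$ and the cells in $\mathcal T$. Since $\int g=0$, we have $|\int_s^t(\theta_\sigma-\vartheta_\xi)\,dr|\le CAh$. Formula (6.1) then gives

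$$\bar X^{\theta_\sigma}/\bar X^{\vartheta_\xi}=1+O(N^{a-\eta}Ah).$$

For $t\ge1/2$ we have $\bar X^{\theta_\sigma}\asymp F$ and $\operatorname{var}X\le C\sum_{k\le N}k^{2q}$. Also $A^2F\asymp N^z$. The bound of Lemma 5.2 with $p=\bar X^{\vartheta_\xi}$ is therefore at most

$$CN^z\Big(\frac1N+\frac{\log N}{F^2}+(N^{a-\eta}Ah)^2\Big)\le o(1)+C(N^ah)^{2b+2}=o(1).$$

Thus $\mathcal E_N\approx\mathcal N(\alpha(\xi))$ on this family, uniformly in $\xi$, where $\alpha_i^2=\int g_i^2\bar X^{\vartheta_\xi}dt\asymp1$.

*Conclusion.* Suppose that $\Delta(\mathcal E_N,\mathcal W[H])\to0$ along a subsequence. By Corollary 5.7, uniformly in $\xi$, the numbers $\gamma_i(\xi)$ are bounded and

$$\sum_i|\alpha_i^2-\gamma_i^2|=o(\sqrt n).\tag{5.19}$$

The integrand in (5.14) is nonnegative and depends on $\xi$ only through $\vartheta_\xi(t)$. The first part of (5.18) and the Lipschitz property of $\chi$ give

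$$E_\xi[\chi(t_i,\xi)\gamma_i^2]=O(h).$$

Since $\int g_i^2\,dt\asymp1/F$, the second part gives

$$|E_\xi[\chi(t_i,\xi)\alpha_i^2]|\ge c\sqrt h-Ch .$$

Hence $E_\xi\sum_i|\alpha_i^2-\gamma_i^2|\ge c\sqrt n$, which contradicts (5.19).

**3. The initial transient: $a<1$, (A3) fails, $H=H(x)$.**

Increase $\beta$ until $z=a$; in particular $q>-1$. Put $h=\varepsilon N^{-a}$, $A=\varepsilon h^\beta$, and $\alpha^2=I_N(x_0)A^2h\asymp\varepsilon^{2\beta+3}$. Here the constants do not depend on $\varepsilon$. Take two cells, with $t_1=0$ and $t_2=1/2$.

Let $v_i$ be the total variation distance in $\mathcal E_N$ between the parameters $x_0$ and $x_0+g_i$. In $\mathcal W[H]$ the two corresponding distances are equal, so

$$4\Delta(\mathcal E_N,\mathcal W[H])\ge v_2-v_1 .$$

For $t\le h$, (H3) and Kronecker's lemma give

$$J_N(t,x_0)\le C\sum_{k\le N}\nu_k^2(t+u_{0k}^2)\le(C\varepsilon+o(1))F .$$

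By Pinsker's inequality, $v_1^2\le\frac14\int g_1^2J_N(t,x_0)\,dt\le(C\varepsilon+o(1))\alpha^2$.

For the second cell, apply Lemma 5.2 with $\vartheta=x_0$ and $p=I_N(x_0)$. By (5.2) and Lemma 5.1(c), (e), the two-point experiment is within $(C\varepsilon+o(1))\alpha$ of $\mathcal L[p]$. Hence

$$v_2\ge2\Phi(\alpha/2)-1-(C\varepsilon+o(1))\alpha .$$

For $\alpha\le1$ we have $2\Phi(\alpha/2)-1\ge\alpha/3$. Thus $v_2-v_1\ge\alpha/4$ for small $\varepsilon$ and large $N$.

This completes the proof of Theorems 3.1 and 3.2.

## Appendix

**Proof of Lemma 5.1.** Put $\Gamma_k^\theta(t,s)=\exp(-\int_s^t\mu_k(\theta(r))\,dr)$. Then

$$u_k(t)=u_{0k}\Gamma_k^\theta(t,0)+\int_0^t\Gamma_k^\theta(t,s)\,dw_k(s),\qquad Eu_k^2(t)=u_{0k}^2\Gamma_k^\theta(t,0)^2+\int_0^t\Gamma_k^\theta(t,s)^2ds.\tag{6.1}$$

We have $\Gamma_k^\theta\le C\exp(-ck^a(t-s))$ for all $k$, and $\Gamma_k^\theta\ge\exp(-Ck^a(t-s))$ for $k\ge k_0$. These bounds give (a) and (e).

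If $r_k$ is the covariance function of $u_k$, then

$$\operatorname{cov}(u_k^2(t),u_k^2(s))=2r_k(t,s)^2+4r_k(t,s)Eu_k(t)Eu_k(s).$$

Since $\nu_k^2|r_k(t,s)|\le Ck^q\exp(-ck^a|t-s|)$, part (b) follows.

By the mean value theorem,

$$|\Gamma_k^\theta-\Gamma_k^\vartheta|(t,s)\le C|\nu_k|\exp(-ck^a(t-s))\int_s^t|\theta-\vartheta|\,dr .$$

Let $u_k^\theta,u_k^\vartheta$ be the solutions driven by the same $w_k$. It follows that

$$\nu_k^2E(u_k^\theta(t)-u_k^\vartheta(t))^2\le C\omega_kk^{-2\eta}\|\theta-\vartheta\|_\infty^2.\tag{6.2}$$

The Cauchy–Schwarz inequality and (a) give the first bound in (c). The triangle inequality in $L_2(\Omega;\mathbb R^S)$ gives the second bound for $K=J$. For $K=I$, use the triangle inequality in $\mathbb R^S$ and the fact that $|\nu_k|\mu_k(x)^{-1/2}$ has derivative $O(k^{q/2-\eta})$.

Finally, let $\vartheta$ be the constant $\theta(t)$. Then $\int_s^t|\theta-\vartheta|\,dr\le C(t-s)^{1+b}$, so the right side of (6.2) can be replaced by $C\omega_kk^{-2\eta-2ab}$. This gives (d). □

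**Proof of Lemma 5.3.** We use a multiscale constraint of the type introduced by Nemirovski (1985). In the white noise experiments, put $B^\vartheta=Y-\int H(t,\vartheta(t))\,dt$. In all three experiments, $B^\theta$ is a Brownian motion under $P_\theta$, and

$$dB^\vartheta-dB^\theta=(\theta-\vartheta)\,v\,dt .$$

Here $v=\sqrt{X_S}$ in $\mathcal E_S$. In the white noise experiments, $v(t)$ is an average of $\partial_xH(t,x)$ over $x$.

With probability tending to one, uniformly in $\theta$,

$$v(t)^2\ge cF\min(1,N^at)\tag{6.3}$$

outside a set of $t$ of measure at most $\exp(-cN)$. For white noise, (6.3) holds for all $t$ by (H2) and Lemma 5.1(a). In $\mathcal E_S$, each of the independent variables $\nu_k^2u_k^2(t)$ with $k\in S$, $k>N/2$ exceeds $cN^q\min(1,N^at)$ with probability at least $1/2$. By Hoeffding's inequality, (6.3) fails at a given $t$ with exponentially small probability. Fubini's theorem and Markov's inequality give the claim.

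Fix a sequence that is dense in $\Theta$ for the supremum norm. Let $\hat\theta$ be its first element $\vartheta$ such that

$$\Big|\int_TdB^\vartheta\Big|\le2\sqrt{|T|}\log N$$

for all dyadic intervals $T$ with $|T|\ge1/F$. If there is none, put $\hat\theta=x_0$. There are at most $2F$ such intervals. Hence, with probability tending to one, the true $\theta$ satisfies these inequalities with 1 in place of 2. On that event a suitable $\vartheta$ exists, and $e=\theta-\hat\theta$ satisfies

$$\Big|\int_Tev\,dt\Big|\le3\sqrt{|T|}\log N.\tag{6.4}$$

Fix $t$ with $r=|e(t)|>0$, and let $\ell=cr^{1/\beta}\le1/4$. Consider the interval $[t,t+\ell]$ if $t\le1/2$, and $[t-\ell,t]$ otherwise. For small $c$, the function $e$ differs there by at most $r/4$ from its Taylor polynomial of degree $l$ at $t$.

The maximum modulus of this polynomial on the interval is at least $r$. By Markov's inequality for the derivative of a polynomial, its modulus is at least $r/2$ on a subinterval of length at least $c\ell$. Thus $e$ has constant sign, and $|e|\ge r/4$, on a dyadic subinterval $T$ with $|T|\ge c\ell$.

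If $|T|<1/F$, then $r^{1/\beta}\le C/F$, and (5.6) holds. Otherwise, all points in the right half of $T$ are at least $c(t+\ell)$, so (6.3) and (6.4) give

$$r^2\ell F\min\{1,N^a(t+\ell)\}\le C\log^2N .$$

This is (5.6). □
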